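# Optimal Convergence Rates for Statistical Inverse Problems on Reproducing Kernel Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an element of a $q$-uniformly convex Banach space from $m$ random, noisy point values of its image under a linear operator, using the $p$-th power loss. Joseph and Rajan obtained a rate for Tikhonov regularization from an approximation error of order $\lambda^\beta$ and a covering number exponent $s$, and left the optimal rate open. We determine the optimal exponent under their assumptions for all $p>1$, $q\ge2$, $s>0$ and all non-degenerate $\beta$. If $\min\{s,q\}\le2$, Tikhonov regularization attains it. Otherwise Tikhonov regularization loses a power of $m$ in the worst case, whatever the parameter choice. We find its exact exponent and construct a corrected scheme that attains the optimal one.

**Keywords:** Reproducing kernel Banach space · Inverse problem · Statistical learning · Minimax rate · Regularization

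## 1 Introduction

A linear inverse problem asks for the solution of $Au=g$ when $g$ is known only approximately. If $A$ has no continuous inverse, the equation must be regularized. The deterministic theory, in which the error tends to zero with the noise level, is presented in [8, 15].

In the statistical version, $g$ is observed at $m$ random points with random noise, and the error is bounded with high probability in terms of $m$. For Hilbert spaces and the squared loss, Blanchard and Mücke [2] found the optimal rates. In Banach spaces, the direct problem was studied in [16], consistency in [7], Bregman distance rates in [4], and minimax rates for $\ell^1$ penalties in [14].

Joseph and Rajan [10] treat the $p$-th power loss on a $q$-uniformly convex space. With $\gamma=q+1/\beta$, their main theorem yields the rate
$$m^{-\frac{1}{(2+s)(\gamma-1)}}\tag{1}$$
in the norm of the space. Their subsequent paper [11, Corollary 5] states the faster rate $m^{-1/(2(\gamma-1))}$ without a covering number assumption. That statement is correct for $q=2$, but it fails for $q>2$, as the remark ending Section 4 shows.

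We determine the best exponent that the assumptions of [10] allow. For $s<2$, Tikhonov regularization converges at the rate $m^{-1/(\gamma+s(\gamma-2)/2)}$. This is faster than both rates above, and no estimator improves on it. For $q=2$ it is the rate of [2], with eigenvalue decay exponent $2/s$. For $\min\{s,q\}>2$ the optimal rate is the slower of two rates, one caused by the noise and one by the unknown design. Both depend on $p$ when $p<2$, and reaching them requires a different estimator.

Several tools come from earlier work. Theorem 1(a) is a routine combination of the stability argument of [7, 10, 16] with chaining and Rademacher type; the use of type is due to [7]. Theorem 1(b) uses offset processes [12] and the exp-concavity of the loss, as in [19]. In direct regression, it is known that empirical risk minimization can be suboptimal for $s>2$ [1] and that finite nets can do better [13, 20]. Our corrected scheme combines such a net with a constraint like that of the Dantzig selector [5] and with gradient recentring as in [9]. To our knowledge, Theorem 1(b) in this generality and Theorems 3 and 4 are new.

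Section 2 fixes the setting and assumptions. The results are stated in Section 3 and proved in Section 4. Section 5 evaluates the rates in examples, and Section 6 records what remains open.

## 2 Problem setting

Let $X$ be a compact metric space, $(B_1,\|\cdot\|)$ a real Banach space with dual norm $\|\cdot\|_*$, and $A$ an injective linear map from $B_1$ to the real functions on $X$. The data $z_i=(x_i,y_i)$, $1\le i\le m$, are drawn independently from an unknown distribution $\rho$ on $Z=X\times[-M,M]$. We write
$$Ph=\int h\,d\rho,\qquad P_mh=\frac1m\sum_{i=1}^m h(z_i),\qquad \|h\|_m^2=P_mh^2 .$$
For $p>1$ let $\mathcal E_\rho(u)=P|y-Au(x)|^p$ and $\mathcal E_z(u)=P_m|y-Au(x)|^p$. The target $u_\rho$ is a minimizer of $\mathcal E_\rho$. The regularized solutions are
$$u_z^\lambda=\arg\min_u\Big(\mathcal E_z(u)+\frac\lambda q\|u\|^q\Big),\qquad u_\rho^\lambda=\arg\min_u\Big(\mathcal E_\rho(u)+\frac\lambda q\|u\|^q\Big).$$
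Comparing with $u_\rho$ in the second problem gives $\|u_\rho^\lambda\|\le\|u_\rho\|$.

### 2.1 Definitions and basic results

Let $J_q$ be the subdifferential of $\frac1q\|\cdot\|^q$. Throughout, $q\ge2$ and $B_1$ is *$q$-uniformly convex*: for some $c_q>0$,
$$\tfrac1q\|u\|^q\ge\tfrac1q\|v\|^q+\langle u-v,j\rangle+c_q\|u-v\|^q\qquad(u,v\in B_1,\ j\in J_q(v)).\tag{2}$$
Such a space is reflexive, and $\|j\|_*=\|v\|^{q-1}$ for $j\in J_q(v)$.

We use three standard facts about a bounded class $\mathcal H$ of functions on $Z$; see [3], and [17] for the form of (F2). Here $\epsilon_i$ are independent random signs.

- **(F1) Symmetrization.** $\mathbb E\sup_{\mathcal H}|(P_m-P)h|\le2\,\mathbb E\sup_{\mathcal H}|\frac1m\sum\epsilon_ih(z_i)|$.
- **(F2) Chaining.** If $\|h\|_m\le D$ on $\mathcal H$ and $N(r)$ is the covering number of $\mathcal H$ for $\|\cdot\|_m$, then for $0\le\alpha\le D$,
$$\mathbb E_\epsilon\sup_{\mathcal H}\Big|\frac1m\sum\epsilon_ih(z_i)\Big|\le C\Big(\alpha+\frac1{\sqrt m}\int_\alpha^D\sqrt{\log 2N(r)}\,dr\Big).$$
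- **(F3) Bounded differences.** If $|h|\le D$ on $\mathcal H$, then with confidence $1-\delta$ the quantity $\sup_{\mathcal H}|(P_m-P)h|$ exceeds its mean by at most $D\sqrt{2\log(1/\delta)/m}$.

### 2.2 Assumptions

Let $F=\{Au:\|u\|\le1\}$, and let $\mathcal N(F,r)$ be its covering number in the supremum norm.

- **(A1)** $B_1^*$ is isometric to a Banach space of functions on $X$ with continuous point evaluations.
- **(A2)** $Au(x)=\langle u,H_x\rangle$, where $x\mapsto H_x\in B_1^*$ is continuous and $\|H_x\|_*\le k$.
- **(A3)** $\|u_\rho^\lambda-u_\rho\|\le c_\beta\lambda^\beta$ for all $\lambda>0$.
- **(A4)** $\log\mathcal N(F,r)\le c_sr^{-s}$ for all $r>0$, where $s>0$.

Let $\mathcal P$ be the class of distributions having a minimizer $u_\rho$ that satisfies (A3) and $\|u_\rho\|\le\Lambda$. If $\mathcal E_\rho$ has several minimizers, (A3) singles out the one of least norm. The constants $c,C>0$ depend only on $p,q,s,\beta,M,k,c_q,c_s,c_\beta,\Lambda$, while $C_\delta$ may also depend on $\delta$.

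Put $\psi(r)=p|r|^{p-1}\operatorname{sgn}r$ and $W_u(x,y)=\psi(y-Au(x))$. Then
$$\mathcal E_\rho'(u)=-P(W_uH),\qquad \mathcal E_z'(u)=-P_m(W_uH),\qquad \mathcal E_\rho'(u_\rho)=0 .$$

These are the assumptions of [10, Theorem 1]. There the covering bound is imposed on a multiple of the class $W_{u_\rho^\lambda}F$. This is equivalent to (A4), because
$$pM^{p-1}\|f\|_\infty\le\|W_{u_\rho^\lambda}f\|_\infty\le p(M+k\Lambda)^{p-1}\|f\|_\infty .$$
Our upper bounds never use (A1), and they do not use (A4) when $s>q$. The functionals $H_x$ span a dense subspace of $B_1^*$, so $B_1$ is separable and all suprema below can be taken over countable sets.

## 3 Main Results

Set
$$\gamma=q+\frac1\beta,\qquad \sigma=\min\{s,q\},\qquad \kappa=\min\{p,2\},\qquad \kappa'=\frac{\kappa}{\kappa-1}.$$
We define two exponents $\tau$ and $\tau_*$. If $\sigma\le2$, let
$$\tau=\tau_*=\gamma+\frac{\sigma(\gamma-2)}2 .$$
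If $\sigma>2$, let $\tau=\sigma(\gamma-1)$ and
$$\tau_*=\max\{\tau_1,\tau_2\},\qquad \tau_1=\tau-\frac{\gamma(\sigma-2)}{\kappa'},\qquad \tau_2=\tau-\frac{\sigma(1+1/\beta)}{\kappa'}.$$
In all cases $\tau_*\le\tau<(2+s)(\gamma-1)$, and $\tau_*<\tau$ exactly when $\sigma>2$. Finally, let $L_m=\log m$ if $s=2<q$, and $L_m=1$ otherwise.

The first theorem sharpens [10, Theorem 1] for the same estimator.

**Theorem 1.** *Assume (A2) and (A4). Let $\rho\in\mathcal P$, $m\ge3$, $\delta\in(0,1)$ and $t=\log(2/\delta)$.*

*(a) For each $\lambda>0$, with confidence $1-\delta$,*
$$\|u_z^\lambda-u_\rho\|\le C\left[\frac1\lambda\Big(L_m\,m^{-1/\max\{\sigma,2\}}+\sqrt{t/m}\Big)\right]^{\frac1{q-1}}+c_\beta\lambda^\beta .$$

*(b) If $s<2$ and $\lambda\ge m^{-2/(2+s)}+t/m$, then with confidence $1-\delta$,*
$$\|u_z^\lambda-u_\rho\|\le C\big(\lambda^{2+s}m^2\big)^{-\frac1{2q+s(q-2)}}+C\Big(\frac t{\lambda m}\Big)^{\frac1q}+c_\beta\lambda^\beta .$$

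**Corollary 2.** *For $\lambda=(m/L_m^2)^{-1/(\beta\tau)}$ and all large $m$, with confidence $1-\delta$,*
$$\|u_z^\lambda-u_\rho\|\le C\,t^{1/q}\,(m/L_m^2)^{-1/\tau}.$$

For $\sigma>2$ we use a corrected scheme. Put
$$\bar m=\begin{cases}m,&s\le q,\\ m/\log m,&s>q,\end{cases}\qquad R=\bar m^{-1/\tau_*},\qquad\lambda=R^{1/\beta},\qquad\varepsilon=R^{\gamma/\kappa-1}.$$
If $s\le q$, let $X'=X$. If $s>q$, let $X'=\{x_1',\dots,x_m'\}$ consist of the design points of $m$ further observations; halving the sample does not affect the rate. Let $\mathcal F\subset F$ be a maximal $\varepsilon$-separated set for the seminorm $\sup_{X'}|f|$. Define
$$T(u)=\arg\min_w\Big(\mathcal E_z(w)-\langle w,\mathcal E_z'(u)\rangle+\frac\lambda q\|w\|^q\Big).$$
The estimator $\hat u$ is any $u$ with $\|u\|\le\Lambda$ such that
$$\max_{f\in\mathcal F}|P_m(W_uf)|<C_0R^{\gamma-1}\qquad\text{and}\qquad\|T(u)-u\|<C_0R,\tag{3}$$
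and $\hat u=0$ if there is none. The second condition is an empirical version of (A3). Choosing $\mathcal F$ greedily, and $\hat u$ as the first admissible term, from fixed dense sequences makes $\hat u$ measurable.

**Theorem 3.** *Assume (A2), (A4) and $\sigma>2$. For every $\delta\in(0,1)$ there is a $C_0$ such that, for all large $m$ and all $\rho\in\mathcal P$, with confidence $1-\delta$,*
$$\|\hat u-u_\rho\|\le C_\delta\,\bar m^{-1/\tau_*}.$$

Only $\beta\le1/(\kappa-1)$ is of interest. Indeed, $\psi$ is locally Hölder of order $\kappa-1$, so
$$\lambda\|u_\rho^\lambda\|^{q-1}=\|\mathcal E_\rho'(u_\rho^\lambda)-\mathcal E_\rho'(u_\rho)\|_*\le C\lambda^{\beta(\kappa-1)},$$
and a larger $\beta$ forces $u_\rho=0$. In the whole remaining range the exponents above cannot be improved.

**Theorem 4.** *Let $p>1$, $q\ge2$, $0<s<q$ and $0<\beta\le1/(\kappa-1)$. For each statement below there are $X,B_1,A$ satisfying (2), (A1), (A2), (A4), and constants $M,\Lambda,c_\beta,c$, all independent of $m$, such that the statement holds for all large $m$.*

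*(a) Every estimator $\tilde u$ satisfies*
$$\sup_{\rho\in\mathcal P}\operatorname{Prob}\big\{\|\tilde u-u_\rho\|\ge c\,m^{-1/\tau_*}\big\}\ge\tfrac18 .$$

*(b) If $s>2$, then*
$$\sup_{\rho\in\mathcal P}\operatorname{Prob}\Big\{\inf_{\lambda>0}\|u_z^\lambda-u_\rho\|\ge c\,m^{-1/\tau}\Big\}\ge\tfrac18 .$$

For $s<q$ and $s\ne2$, the upper and lower bounds therefore agree up to constants. For $s=2<q$ they agree up to a power of $\log m$. For $s\ge q$, Theorem 4 applies with any $s'<q$, since (A4) for $s'$ implies (A4) for $s$. Letting $s'\uparrow q$ shows that the exponents are again exact.

## 4 Proofs

Lemmas 5–8 lead to Theorem 1. Lemma 9 supplies the nets needed for Theorem 3 when $s>q$. Lemmas 10–12 prepare the lower bounds.

**Lemma 5.** *Let $\|u\|,\|u'\|\le\Lambda$.*

*(i) We have $\|W_u-W_{u'}\|_{L^2(\rho)}^{\kappa'}\le C\langle u-u',\mathcal E_\rho'(u)-\mathcal E_\rho'(u')\rangle$. The same holds with $\|\cdot\|_m$ and $\mathcal E_z$.*

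*(ii) If $\|v\|=1$, $f=Av$ and $D>0$, then $(W_u-W_{u+Dv})f\ge c\min\{D,1\}(W_uf)^2$ on $Z$.*

*Proof.* (i) On bounded sets, $|\psi(r)-\psi(r')|\le C|r-r'|^{\kappa-1}$. Since $\psi$ is increasing, this gives
$$|\psi(r)-\psi(r')|^{\kappa'}\le C(\psi(r)-\psi(r'))(r-r').$$
Integrate and use $\kappa'\ge2$.

(ii) The left side is nondecreasing in $D$, so assume $D\le1$. With $r=y-Au(x)$, it equals $Df^2\int_0^1\psi'(r-\theta Df)\,d\theta$. If $p\le2$, the integrand is at least $c$.

Let $p>2$. Then $|r-\theta Df|\ge|r|/4$ holds for $\theta\le\frac14$ when $|Df|\le3|r|$, and for $\theta\ge\frac12$ otherwise. So the integral is at least $c|r|^{p-2}$. Since $r$ is bounded, in both cases the integral is at least $c\,\psi(r)^2$. ∎

**Lemma 6.** *For $\zeta\in B_1^*$ let $U(\zeta)$ minimize $\mathcal E_z(u)-\langle u,\zeta\rangle+\frac\lambda q\|u\|^q$. If $u=U(\zeta)$ and $u'=U(\zeta')$, then*
$$2c_q\lambda\|u-u'\|^q+\langle u-u',\mathcal E_z'(u)-\mathcal E_z'(u')\rangle\le\langle u-u',\zeta-\zeta'\rangle,\tag{4}$$
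*and consequently*
$$2c_q\lambda\|u-u'\|^{q-1}\le\|\zeta-\zeta'\|_* .\tag{5}$$
*Moreover $u_z^\lambda=U(0)$, $T(u)=U(\mathcal E_z'(u))$ and $u_\rho^\lambda=U(\zeta_\lambda)$, where $\zeta_\lambda=-(P_m-P)(W_{u_\rho^\lambda}H)$.*

*Proof.* The functional is strictly convex, continuous and coercive. Its minimizer is characterized by $\zeta-\mathcal E_z'(u)\in\lambda J_q(u)$. Adding two copies of (2) gives $\langle u-u',j-j'\rangle\ge2c_q\|u-u'\|^q$ for $j\in J_q(u)$ and $j'\in J_q(u')$, which proves (4). Monotonicity of $\mathcal E_z'$ gives (5). Finally,
$$\zeta_\lambda-\mathcal E_z'(u_\rho^\lambda)=-\mathcal E_\rho'(u_\rho^\lambda)\in\lambda J_q(u_\rho^\lambda).\qquad∎$$

**Lemma 7.** *For every bounded measurable $\xi$ on $Z$,*
$$\mathbb E\|(P_m-P)(\xi H)\|_*\le CL_m\,m^{-1/\max\{\sigma,2\}}\|\xi\|_{L^2(\rho)} .$$

*Proof.* By (F1), it suffices to bound $\mathbb E_\epsilon\|\frac1m\sum\epsilon_i\xi(z_i)H_{x_i}\|_*$ by $CL_mm^{-1/\max\{\sigma,2\}}\|\xi\|_m$. We may scale so that $\|\xi\|_m=1$.

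If $s<q$, the class $\xi F$ has $\log N(r)\le Cr^{-s}$. Apply (F2) with $D=k$, taking $\alpha=0$ for $s<2$ and $\alpha=km^{-1/s}$ for $s\ge2$.

If $s\ge q$, put $q'=q/(q-1)$. Every $\zeta\in B_1^*$ lies in some $J_q(v)$, and taking convex conjugates in (2) gives
$$\tfrac1{q'}\|\zeta+\eta\|_*^{q'}\le\tfrac1{q'}\|\zeta\|_*^{q'}+\langle v,\eta\rangle+C\|\eta\|_*^{q'} .$$
Averaging over $\pm\eta$ and iterating yields $\mathbb E_\epsilon\|\sum\epsilon_i\eta_i\|_*^{q'}\le C\sum\|\eta_i\|_*^{q'}$. The required quantity is thus at most $Cm^{-1/q}(P_m|\xi|^{q'})^{1/q'}\le Cm^{-1/q}$. ∎

**Lemma 8.** *Let $s<2$, let $\xi=W_u$ for a fixed $u$ with $\|u\|\le\Lambda$, and let $0<a\le a_0:=[kp(M+k\Lambda)^{p-1}]^{-1}$. With confidence $1-\delta$, every $h\in\xi F$ satisfies*
$$(P_m-P)h-aP_mh^2\le C\Big(a^{\frac{s-2}{2+s}}m^{-\frac2{2+s}}+\frac t{am}\Big).$$

*Proof.* Take an $r$-net of $\xi F$ in the supremum norm, contained in $\xi F$, with at most $\exp(Cr^{-s})$ elements. Each element $g$ has $|ag/2|\le\frac12$. Since $e^{x-x^2}\le1+x$ for $|x|\le\frac12$,
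$$\mathbb E\exp\Big(m\Big[\frac a2(P_m-P)g-\frac{a^2}4P_mg^2\Big]\Big)\le1 .$$
By Markov's inequality and a union bound, with confidence $1-\delta/2$ all net elements satisfy
$$(P_m-P)g-\frac a2P_mg^2\le C\,\frac{r^{-s}+t}{am}.$$
Now apply (F1)–(F3) to the differences $h-g$ of elements of $\xi F$ with $\|h-g\|_\infty\le r$. With confidence $1-\delta/2$, they all satisfy
$$(P_m-P)(h-g)\le C\,\frac{r^{1-s/2}+r\sqrt t}{\sqrt m}\le C\Big(ar^2+\frac{r^{-s}+t}{am}\Big).$$
For such a pair, $-aP_mh^2\le-\frac a2P_mg^2+ar^2$. Add the three inequalities and choose $r=(a^2m)^{-1/(2+s)}$. ∎

**Proof of Theorem 1.** Let $D=\|u_z^\lambda-u_\rho^\lambda\|$ and $\xi=W_{u_\rho^\lambda}$. By (A3) it suffices to bound $D$.

Part (a) follows from $2c_q\lambda D^{q-1}\le\|\zeta_\lambda\|_*$, Lemma 7 and (F3).

For (b), let $R_0$ be the larger of $(\lambda^{2+s}m^2)^{-1/(2q+s(q-2))}$ and $(t/(\lambda m))^{1/q}$. The condition on $\lambda$ gives $R_0\le1$. Suppose $D\ge R_0$, and put $f=A(u_z^\lambda-u_\rho^\lambda)/D\in F$. Dividing (4) by $D$ and using Lemma 5(ii), we obtain
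$$2c_q\lambda D^{q-1}\le(P_m-P)(\xi f)-c_1R_0P_m(\xi f)^2$$
with a constant $c_1\le a_0$. On the event of Lemma 8 for the deterministic value $a=c_1R_0$, the right side is at most
$$C\Big(R_0^{\frac{s-2}{2+s}}m^{-\frac2{2+s}}+\frac t{R_0m}\Big)\le C\lambda R_0^{q-1}.$$
Hence $D\le CR_0$ on that event. ∎

**Proof of Corollary 2.** Write $\lambda=R_1^{1/\beta}$ with $R_1=(m/L_m^2)^{-1/\tau}$.

If $\sigma\ge2$, then $L_mm^{-1/\sigma}=R_1^{\gamma-1}=\lambda R_1^{q-1}$, and part (a) applies.

If $s<2$, then $2\tau=(2+s)/\beta+2q+s(q-2)$, so the first term in (b) is $CR_1$. Since $\tau\ge\gamma$, the second is at most $Ct^{1/q}R_1$. The condition on $\lambda$ holds for large $m$. ∎

Part (i) of the next lemma is a perceptron argument, as in [21]. Part (ii) is the double-sample argument of Vapnik and Chervonenkis.

**Lemma 9.** *(i) For finite $S\subset X$ and $r>0$, the set $F$ is covered by at most $(2|S|+1)^{Cr^{-q}}$ closed balls of radius $r$ for $\sup_S|f|$.*

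*(ii) Let $q>2$, $0<\varepsilon\le1$ and $\varepsilon^{-q}\le m/\log m$. With confidence $1-\delta$, every $f\in2F$ with $\max_i|f(x_i')|\le\varepsilon$ satisfies $\|f\|_m\le C_\delta\varepsilon$.*

*Proof.* (i) Fix $\|u\|\le1$, and start with $K_0=B_1$ and $u_0=0$. If $\pm A(u-u_j)(x)>r$ for some $x\in S$ and some sign, put
$$K_{j+1}=K_j\cap\{w:\pm A(w-u_j)(x)\ge r\},$$
and let $u_{j+1}$ be the element of least norm in $K_{j+1}$. Every $K_j$ contains $u$, so $\|u_j\|\le1$.

By minimality, some element of $J_q(u_j)$ is nonnegative on $K_j-u_j$. Thus (2) gives
$$\|u_{j+1}\|^q-\|u_j\|^q\ge qc_q\|u_{j+1}-u_j\|^q\ge qc_q(r/k)^q .$$
The process therefore stops within $Cr^{-q}$ steps, at a point with $\sup_S|A(u-u_j)|\le r$. That point is determined by the sequence of chosen points and signs.

(ii) Let $r_j=2^j\varepsilon$, and let $j^*\le C\log m$ be the least index with $3r_{j^*}\ge2k$. Condition on the unordered pairs $\{x_i,x_i'\}$, whose orientations are then independent and uniform. By (i), there are $r_j$-covers $\mathcal C_j$ of $2F$ on these $2m$ points with $\log|\mathcal C_j|\le Cr_j^{-q}\log m$. Put $n_j=\log_2(|\mathcal C_j|(j^*+1)/\delta)$.

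Suppose that $f$ is as in the statement and that $|f(x_i)|>3r_j$ for at least $n_j$ indices. Its centre $g\in\mathcal C_j$ then has $|g(x_i')|\le2r_j$ for all $i$, and $|g(x_i)|>2r_j$ for at least $n_j$ indices. For fixed $g$, this has probability at most $2^{-n_j}$. So with confidence $1-\delta$ it occurs for no $j\le j^*$ and no $g$. On that event,
$$\|f\|_m^2\le9\varepsilon^2+\sum_{j<j^*}(6r_j)^2\frac{n_j}m\le9\varepsilon^2+C_\delta(\varepsilon^{2-q}+1)\frac{\log m}m\le C_\delta\varepsilon^2 .\qquad∎$$

**Proof of Theorem 3.** We use $\bar m^{-1}\le R^{\tau_1}$ and $\bar m^{-1}\le R^{\tau_2}$, together with the identities
$$\tau_1=\sigma\Big(\frac\gamma\kappa-1\Big)+\frac{2\gamma}{\kappa'},\qquad R^{\gamma-1}=\lambda R^{q-1}.$$
In particular, $\varepsilon^{-\sigma}\le\bar m$.

*Step 1: $u_\rho$ satisfies the first condition in (3).* The set $\mathcal F$ is independent of $z$, and $P(W_{u_\rho}f)=0$ for all $f\in F$. By (A4) if $s\le q$, and by Lemma 9(i) if $s>q$, the class $W_{u_\rho}\mathcal F$ has
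$$\log N(r)\le C\,(m/\bar m)\min\{r^{-\sigma},\varepsilon^{-\sigma}\}.$$
Since $\sigma>2$, (F1) and (F2) with $\alpha=0$ give
$$\mathbb E\max_{f\in\mathcal F}|P_m(W_{u_\rho}f)|\le C\varepsilon^{1-\sigma/2}\bar m^{-1/2}\le CR^{(\gamma/\kappa-1)(1-\sigma/2)+\tau_1/2}=CR^{\gamma-1}.$$
By Markov's inequality, the maximum is at most $C_\delta R^{\gamma-1}$ with confidence $1-\delta/3$.

*Step 2: $u_\rho$ satisfies the second condition.* Put $\xi=W_{u_\rho^\lambda}-W_{u_\rho}$. Lemma 5(i), (A3) and $\|\mathcal E_\rho'(u_\rho^\lambda)\|_*\le\lambda\Lambda^{q-1}$ give
$$\|\xi\|_{L^2(\rho)}^{\kappa'}\le C\lambda^{1+\beta}=CR^{1+1/\beta}.$$
We have $\mathcal E_z'(u_\rho)-\zeta_\lambda=(P_m-P)(\xi H)$. So (5) and Lemma 7 yield
$$2c_q\lambda\,\mathbb E\|T(u_\rho)-u_\rho^\lambda\|^{q-1}\le CR^{\tau_2/\sigma+(1+1/\beta)/\kappa'}=C\lambda R^{q-1}.$$
Together with (A3), this gives $\|T(u_\rho)-u_\rho\|\le C_\delta R$ with confidence $1-\delta/3$.

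Choose $C_0$ larger than the constants of Steps 1 and 2. On these two events $u_\rho$ satisfies (3), and hence so does $\hat u$.

*Step 3: solutions of (3) are close to $u_\rho$.* With confidence $1-\delta/3$, every $f\in F$ is within $C_\delta\varepsilon$ of $\mathcal F$ in $\|\cdot\|_m$. This is immediate if $s\le q$, and follows from Lemma 9(ii) if $s>q$. Work on all three events, and put
$$D=\|\hat u-u_\rho\|,\qquad\hat\xi=W_{\hat u}-W_{u_\rho},\qquad G=\|\mathcal E_z'(\hat u)-\mathcal E_z'(u_\rho)\|_*=\sup_{f\in F}|P_m(\hat\xi f)| .$$
Lemma 5(i) gives $\|\hat\xi\|_m\le C(DG)^{1/\kappa'}$. Approximating $f$ from $\mathcal F$, and using (3) and Young's inequality,
$$G\le2C_0R^{\gamma-1}+C_\delta\varepsilon(DG)^{1/\kappa'}\le2C_0R^{\gamma-1}+\tfrac12G+C_\delta\varepsilon^\kappa D^{\kappa-1}.$$
Therefore $G\le C_\delta\lambda R^{q-1}\big(1+(D/R)^{\kappa-1}\big)$. By (3) and (5),
$$D\le2C_0R+\|T(\hat u)-T(u_\rho)\|\le C_\delta R\Big(1+(D/R)^{\frac{\kappa-1}{q-1}}\Big).$$
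Since $q>2\ge\kappa$, it follows that $D\le C_\delta R$. ∎

We turn to the lower bounds. From now on $s<q$, $\beta\le1/(\kappa-1)$ and $M=2$, and $R$ denotes a new small parameter. We use repeatedly that
$$\min\{1,x^{1/(\kappa-1)}\}\le x^\beta\qquad(x>0).\tag{6}$$

Let $B_1=\mathbb R^2\times\ell^q$, with elements $u=(a,b,(v_i)_{i\ge2})$ and norm
$$\|u\|^q=(|a|+|b|)^q+|a|^q+|b|^q+\sum_i|v_i|^q .$$
Let $X$ be the one-point compactification of the discrete set $\{\circ,\bullet,2,3,\dots\}$. For $n=1,2,4,\dots$ put $I_n=\{2n,\dots,4n-1\}$ and $d_n=n^{1/q-1/s}$. Given a convergent sequence $w_n\in[0,1]$, define
$$Au(\circ)=a,\qquad Au(\bullet)=b,\qquad Au(i)=w_nb+d_nv_i\ \ (i\in I_n),\qquad Au(\infty)=b\lim w_n .$$

**Lemma 10.** *The operator $A$ is injective, and (2), (A1), (A2) and (A4) hold.*

*Proof.* The function $\frac1q\|\cdot\|^q$ is a convex function plus the corresponding function of $\ell^q$, so (2) holds. Injectivity is clear. Reading dual coordinates as function values gives (A1), and $d_n\to0$ gives (A2).

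For (A4), which is a case of [6], it suffices to consider small $r$. The coordinates $a,b$ contribute $O(\log(1/r))$. Put $\alpha=1/s-1/q$ and $N=r^{-s}$, and round each $d_nv_i$ towards zero to $l_ir$ with $l_i\in\mathbb Z$. Since $d_n\le(i/4)^{-\alpha}$ on $I_n$, the bound $\|u\|\le1$ implies $\sum_i|l_i|^q(i/4N)^{\alpha q}\le N$. The number of such integer sequences is at most
$$e^N\prod_i\sum_{l\in\mathbb Z}e^{-|l|^q(i/4N)^{\alpha q}}\le\exp\Big(N+4N\int_0^\infty\log\sum_{l\in\mathbb Z}e^{-|l|^qx^{\alpha q}}\,dx\Big).$$
The integral is finite, which proves (A4). ∎

The next lemma is a form of Assouad's lemma [18]. We write $d_H$ for the Hamming distance.

**Lemma 11.** *Let $\rho_\omega\in\mathcal P$, $\omega\in\{\pm1\}^n$, have targets $u_\omega$ with $\|u_\omega-u_{\omega'}\|^q\ge R^qd_H(\omega,\omega')/n$. Suppose that the laws of the sample under $\rho_\omega$ and $\rho_{\omega'}$ have total variation distance at most $\frac12$ whenever $d_H(\omega,\omega')=1$. Then, for some $\omega$, a given estimator has error at least $R/6$ with probability at least $\frac17$.*

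*Proof.* Draw $\omega$ uniformly, and let $u_{\hat\omega}$ be a target nearest to the estimator. Each coordinate of $\hat\omega$ is wrong with probability at least $\frac14$. Since $d_H\le n$, we get $d_H(\hat\omega,\omega)\ge n/8$ with probability at least $\frac17$. On that event the error is at least $\frac12\,8^{-1/q}R\ge R/6$. ∎

**Lemma 12.** *Let $\nu\in\{\kappa,2\}$, let $R$ be small, and put $\Delta=R^{\gamma/\nu}$. There is a law $Q$ of a variable $y\in\{\pm\Delta,\pm1\}$ with the following properties.*

*(i) $\mathbb E\psi(y-\Delta)=0$ and $0\le\mathbb E\psi(y)\le C\Delta^{\nu-1}$.*

*(ii) The Kullback–Leibler divergence between the laws of $y$ and $-y$ is at most $C\Delta^{2\nu-2}$.*

*(iii) For $\mu\in\{\frac12,1\}$ and $\lambda>0$, the minimizer $\theta$ of $\mu\,\mathbb E|y-(1-\theta)\Delta|^p+\frac\lambda q|1-\theta|^qR^q$ satisfies $|\theta|R\le C\lambda^\beta$.*

*Proof.* Put mass $\pi=\frac14\Delta^{\nu-\kappa}$ at each of $\pm\Delta$, and mass $\frac12-\pi\pm\eta$ at $\pm1$, where
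$$\eta=\frac{\pi\psi(2\Delta)+(\frac12-\pi)\big(\psi(1+\Delta)-\psi(1-\Delta)\big)}{\psi(1+\Delta)+\psi(1-\Delta)}\le C\Delta^{\nu-1}.$$
For small $R$ we have $\eta\le\frac18$. The choice of $\eta$ makes $\mathbb E\psi(y-\Delta)=0$. Also $\mathbb E\psi(y)=2p\eta$, and the divergence is at most $C\eta^2$. This proves (i) and (ii).

Let $\phi(x)=\mathbb E[\psi(y-\Delta+x)-\psi(y-\Delta)]$. Keeping only the atom at $\Delta$ if $p<2$, and only the atom at $1$ if $p\ge2$, gives $\phi(x)\ge c\Delta^{\nu-\kappa}x^{\kappa-1}$ on $[0,\Delta]$. The minimizer in (iii) lies in $(0,1)$ and solves
$$\mu\Delta\,\phi(\theta\Delta)=\lambda(1-\theta)^{q-1}R^q .$$
Hence $\theta^{\kappa-1}\le C\lambda R^q\Delta^{-\nu}=C\lambda R^{-1/\beta}$, and (6) finishes the proof. ∎

**Proof of Theorem 4(a).** We construct two families. The first gives $\tau_*$ for $s\le2$ and $\tau_1$ for $s>2$. The second gives $\tau_2$. For $s>2$ we use whichever has the larger exponent.

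*First family: unknown labels.* Take $w_n\equiv0$. Let $\nu=2$ if $s\le2$, and $\nu=\kappa$ if $s>2$. For a large power of two $n$, define $R$ by $n^{-1/s}=R^{\gamma/\nu-1}$, so that $\Delta=Rn^{-1/s}$. Under $\rho_\omega$, the point $x$ is uniform on fixed points $i_1,\dots,i_n\in I_n$, and $\omega_jy$ has law $Q$ given $x=i_j$.

By Lemma 12(i), the risk is minimized by the element $u_\omega$ whose only nonzero coordinates are $v_{i_j}=\omega_jRn^{-1/q}$. The regularized problem separates by coordinates, and Lemma 12(iii) with $\mu=1$ gives (A3). Thus $\rho_\omega\in\mathcal P$, and the separation condition of Lemma 11 holds.

For neighbouring $\omega,\omega'$, the divergence between the laws of the sample is at most
$$C\,\frac mn\,\Delta^{2\nu-2}=CmR^{\bar\tau},\qquad\bar\tau=s\Big(\frac\gamma\nu-1\Big)+\frac{2\gamma(\nu-1)}\nu .$$
Here $\bar\tau=\tau_*$ if $s\le2$, and $\bar\tau=\tau_1$ if $s>2$. Take the least $n$ for which this bound is at most $\frac12$. Then $R\asymp m^{-1/\bar\tau}$, and Pinsker's inequality allows us to apply Lemma 11.

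*Second family: unknown design.* Let $s>2$. Note that $\tau_2=s\big(q-2+(1+1/\beta)/\kappa\big)$. Put
$$R_n=n^{-1/\tau_2},\qquad w_n=R_n^{(1+1/\beta)/\kappa-1}.$$
The sequence $w_n$ is monotone and lies in $(0,1]$, because $\beta\le1/(\kappa-1)$. Let $n$ be the least power of two with $n\ge m$, and write $R=R_n$ and $w=w_n$. Then $n^{-1/s}=wR^{q-1}$, and we may assume $R\le\frac12$.

Split $I_n$ into $n$ pairs, and let $S_\omega$ contain the point of the $j$-th pair selected by $\omega_j$. For $a,b\ge0$ let
$$\Gamma(a,b)=\big((a+b)^{q-1}+b^{q-1}\big)^{1/(q-1)}.$$
Set
$$\theta_0=R\,\Gamma(1,R)\in[R,2R],\qquad u_\omega=\big(1,\ R,\ \theta_0n^{-1/q}\mathbf 1_{S_\omega}\big).$$
Under $\rho_\omega$, the point $x$ equals $\circ$ with probability $\frac12$ and is otherwise uniform on $S_\omega$. The label is $Au_\omega(x)$ plus independent noise uniform on $\{-1,0,1\}$. The noise is symmetric, so $u_\omega$ minimizes the risk.

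We verify (A3). The function $\phi(x)=\frac13(\psi(x-1)+\psi(x)+\psi(x+1))$ is odd and increasing, and $\phi(x)\ge cx^{\kappa-1}$ for $x\ge0$. By uniqueness and symmetry, $u_\rho^\lambda=(a,b,\theta n^{-1/q}\mathbf 1_{S_\omega})$ for some $a,b,\theta$. On $S_\omega$ we have $A(u_\omega-u_\rho^\lambda)=we$, where
$$e=(R-b)+R^{q-1}(\theta_0-\theta).$$
With $\Phi(a,b)=\frac1q\|(a,b,0)\|^q$, the optimality conditions give
$$\phi(1-a)\in2\lambda\,\partial_a\Phi,\qquad w\phi(we)\in2\lambda\,\partial_b\Phi,\qquad R^{q-1}w\phi(we)=2\lambda|\theta|^{q-1}\operatorname{sgn}\theta .\tag{7}$$
The first forces $0\le a\le1$. If $e\le0$, the other two force $b\le0$ and $\theta\le0$, which makes $e>0$. Hence $e>0$, and then $b\ge0$ and $\theta>0$.

Every element of $\partial_b\Phi$ is at most $\Gamma(a,b)^{q-1}$, with equality if $b>0$. Therefore
$$\theta\le R\,\Gamma(a,b),\quad\text{with equality if }b>0 .\tag{8}$$
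The definition of $e$ now gives $b\le2R$ and $e\le2R$, and (8) gives $\theta\le3R$.

The subgradients in (7) are thus bounded. This yields $(1-a)^{\kappa-1}\le C\lambda$ and $w^\kappa e^{\kappa-1}\le C\lambda$. The latter reads $(e/R)^{\kappa-1}\le C\lambda R^{-1/\beta}$. By (6),
$$1-a\le C\lambda^\beta,\qquad e\le C\lambda^\beta .$$
There are two cases.

- If $b=0$, then (8) gives $\theta\le\theta_0$, so $R\le e$. Hence $|b-R|+|\theta-\theta_0|\le CR\le C\lambda^\beta$.
- If $b>0$, then (8) gives $|\theta-\theta_0|\le R(1-a+2|b-R|)$. So $|b-R|\le e+R^q(1-a)+2R^q|b-R|$. Since $2R^q\le\frac12$, we again get $|b-R|+|\theta-\theta_0|\le C\lambda^\beta$.

This proves (A3), so $\rho_\omega\in\mathcal P$.

Finally, $\|u_\omega-u_{\omega'}\|^q=2\theta_0^qd_H(\omega,\omega')/n$. Neighbouring distributions differ only in the location of a mass $1/(2n)$. Their samples are therefore at total variation distance at most $m/(2n)\le\frac12$. Lemma 11 applies with $R\asymp m^{-1/\tau_2}$. ∎

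**Proof of Theorem 4(b).** Take $w_n\equiv0$, so that both regularized problems separate by coordinates. Choose a power of two $n_0$ and $R\asymp m^{-1/\tau}$ with $d_{n_0}=R^{\gamma/\kappa-1}$. This is possible because the $d_n$ decrease geometrically. Let $Q$ and $\Delta=d_{n_0}R$ be as in Lemma 12 with $\nu=\kappa$. Let $n$ be the least power of two with $n\ge m$.

With probability $\frac12$, let $x$ be a fixed point $i_0\in I_{n_0}$ and let $y\sim Q$. Otherwise, let $x$ be uniform on $n$ fixed points of $I_n\setminus\{i_0\}$ and let $y$ be a fair sign. The only nonzero coordinate of $u_\rho$ is $v_{i_0}=R$, and $\rho\in\mathcal P$ by Lemma 12(iii). Write $\hat v_i$ for the coordinates of $u_z^\lambda$.

*Large $\lambda$.* The variable $P_m(\psi(y)\mathbf 1_{x=i_0})$ has mean at most $C\Delta^{\kappa-1}$. Its standard deviation is at most $pm^{-1/2}\le CR^{\gamma/2}\le C\Delta^{\kappa-1}$. So it is at most $C\Delta^{\kappa-1}$ with probability at least $\frac{55}{56}$. On this event, if $\hat v_{i_0}>0$, optimality and the monotonicity of $\psi$ give
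$$\lambda\hat v_{i_0}^{\,q-1}\le Cd_{n_0}\Delta^{\kappa-1}=CR^{\gamma-1}.$$
For a suitable $C_1$, the error is therefore at least $R/2$ for all $\lambda\ge C_1R^{1/\beta}$.

*Small $\lambda$.* Let $N$ count those of the $n$ points that are sampled exactly once. At each of them,
$$\frac{d_n}m\,\psi(1-d_n|\hat v_i|)=\lambda|\hat v_i|^{q-1}.$$
So either $|\hat v_i|\ge\frac12$, or $|\hat v_i|^{q-1}\ge cd_n/(m\lambda)$. Summing over these points,
$$\|u_z^\lambda-u_\rho\|^{q-1}\ge c\min\Big\{1,\ \Big(\frac Nm\Big)^{1-1/q}\frac{m^{-1/s}}\lambda\Big\}.\tag{9}$$
We have $N\le m$ and $\mathbb EN\ge\frac m2(1-\frac m{2n})\ge\frac m4$. Hence $N\ge m/8$ with probability at least $\frac17$. Since $m^{-1/s}\asymp R^{\gamma-1}$, (9) then gives an error of at least $cR$ for all $\lambda\le C_1R^{1/\beta}$.

Neither event depends on $\lambda$, and their intersection has probability at least $\frac17-\frac1{56}=\frac18$. ∎

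**Remark.** Inequality (9) also refutes [11, Corollary 5] for $q>2$, with one fixed distribution. Keep $w_n\equiv0$ and $2<s<q$. Let $y$ be a fair sign independent of $x$, and spread a mass proportional to $(l+1)^{-2}$ uniformly over each $I_{2^l}$. Then $u_\rho^\lambda=u_\rho=0$, so (A3) holds.

Let $n$ be as above. With probability tending to one, the number $K$ of observations in $I_n$ is at least $cm/\log^2m$. Given $K$, each of them is unrepeated with probability at least $\frac12$, so $N\ge K/4$ with probability at least $\frac13$. The proof of (9) then gives
$$\|u_z^\lambda\|^{q-1}\ge c\min\Big\{1,\frac{m^{-1/s}}{\lambda\log^2m}\Big\}$$
with probability at least $\frac14$ for large $m$. For the parameter chosen in [11], the bound stated there would make the left side $O(m^{-1/2}/\lambda)$, which is of smaller order. The analysis in [11] applies Hoeffding's inequality to a function that depends on the sample.

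## 5 Illustration

Each entry $\theta$ in the table stands for the rate $m^{-1/\theta}$, so smaller entries are better. Logarithms are suppressed in the second row.

| $(p,q,s,\beta)$ | Rate (1) of [10] | Tikhonov, $\tau$ | Optimal, $\tau_*$ |
|---|---|---|---|
| $(2,2,1,\frac12)$ | 9 | 5 | 5 |
| $(2,3,4,\frac13)$ | 30 | 15 | $12=\tau_1$ |
| $(2,6,4,1)$ | 36 | 24 | $20=\tau_2$ |
| $(\frac32,6,4,1)$ | 36 | 24 | $\frac{64}3=\tau_2$ |

The second row has the parameters derived for the example in [10, Section 5]. There $\|u\|^3=\sum i^4|u_i|^3$ and $Au=\sum u_i\phi_i$, where the $\phi_i$ are Legendre polynomials with $|\phi_i|\le1$. We take the noise to be bounded and centred.

The covering estimate in that example can be sharpened. For $\|u\|\le1$, Hölder's inequality gives
$$\sum_{i>n}|u_i|\le\Big(\sum_{i>n}i^{-2}\Big)^{2/3}\le n^{-2/3}.$$
Discretizing the first $n\asymp r^{-3/2}$ coordinates yields $\log\mathcal N(F,r)\le Cr^{-3/2}\log(1/r)$ for small $r$. Thus (A4) holds for every $s>3/2$. By Corollary 2, Tikhonov regularization converges in this example at the rate $m^{-1/9+\eta}$ for every $\eta>0$.

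## 6 Conclusion

Under the assumptions of [10], the optimal convergence exponent is $1/\tau_*$, and that of Tikhonov regularization is $1/\tau$. The two coincide exactly when $\min\{s,q\}\le2$. Both are worst-case statements over the spaces, operators and distributions that the assumptions allow, so a particular problem may admit a faster rate.

Some questions remain. For $s=2<q$ and for $s\ge q$ we have determined the exponents but not the factors of lower order. The corrected scheme requires the parameters of the class, and we make no claim that it can be computed efficiently. Finally, the lower bound involving $\tau_2$ uses a norm that is not differentiable, and a faster rate may be possible under an additional smoothness assumption on $B_1$.
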